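# Two Stochastic Parameters per Nat: The Exact Price of Partial Stochasticity in Bayesian Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with very few stochastic parameters can approximate any conditional density, but this does not say how many it needs to draw the inferences of a fully stochastic network. We show that the answer is two per nat of information gain. Take any Bayesian neural network and any likelihood, and let $D$ be the Kullback–Leibler divergence of the posterior from the prior. We freeze $m$ draws from the prior and make only their $m$ mixing weights stochastic. Above the threshold $m=2D$, the loss in log marginal likelihood is, to leading order, at most
$$-\frac m2\log\Big(1-\frac{2D}{m}\Big)-D,$$
which is about $D^2/m$ when $m\gg D$. The bound does not depend on the number of weights and needs no linearization, smoothness or convexity. No prior on an $m$-dimensional subspace, chosen before the targets are seen, does better in the worst case, and below the threshold every such prior can fail completely. The proof rests on a new inequality for Gaussian measure, by which half-spaces are asymptotically the hardest sets for a random subspace to hit. We also obtain guarantees for posterior predictions and a bound on the intrinsic dimension of arbitrary loss landscapes.

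## 1 Introduction

Bayesian neural networks quantify uncertainty by integrating over their weights. There are many weights, so practical methods often integrate over a few parameters and treat the rest as deterministic.

The theory behind this practice concerns representation. Sharma et al. (2023) showed that as many stochastic parameters as outputs suffice for universal conditional density approximation. Linhard and Filippone (2026) turned this into a checkable certificate, and they learn the split by matching the functional prior to a Gaussian process. They also observe that a sparse prior is at infinite Kullback–Leibler (KL) divergence from its target, and for this reason they match only moments.

However, a network that can represent a distribution need not arrive at it by Bayes' rule. What a user wants to know is how much stochasticity is needed for the *posterior* to predict as well as that of the full model. Theory for linear models does not settle this, since neural posteriors are multimodal and singular.

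We answer the question for all models at once. The number of weights, the architecture and the distance between the priors play no role. Only the information that the data carry about the weights matters.

Our contributions are: **(1)** a sharp inequality for random sections of arbitrary sets in Gaussian space, valid down to measure about $e^{-m/2}$ (Theorem 4.1); **(2)** a split that uses neither data nor training, with an explicit regret bound for every likelihood (Theorem 4.2); **(3)** guarantees for the resulting posterior and its predictions (Corollary 4.4); **(4)** a matching lower bound, which identifies the threshold $m=2D$ and the minimax regret above it (Theorem 4.5, Corollary 4.6).

## 2 Background

**Notation.** The network $f(\cdot\,;\theta)$ has parameters $\theta\in\mathbb R^p$ with prior $\gamma=\mathcal N(0,I_p)$. Prior means and scales are absorbed into $f$. The same device covers any prior that is a measurable image of $\gamma$, such as a heavy-tailed or hierarchical one. We write $\sigma$ for the uniform probability measure on $S^{m-1}$. All sets and functions are Borel, and logarithms are natural.

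**Evidence and information gain.** A likelihood is any function $L:\mathbb R^p\to[0,\infty)$ whose evidence $Z=\int L\,d\gamma$ lies in $(0,\infty)$. The posterior $\pi$ has density $h=L/Z$ with respect to $\gamma$. The information gain is $\mathrm{KL}(\pi\|\gamma)$.

**Regret.** Another prior $\nu$ has evidence $Z_\nu=\int L\,d\nu$ and regret
$$R(\nu)=\log(Z/Z_\nu).$$
The evidence is the product of the one-step posterior predictive densities. Hence $R(\nu)$ is the total excess log loss of $\nu$ over the full model when the observations are predicted one after another.

**Partially stochastic networks.** A mask with $m$ stochastic parameters and frozen deterministic ones gives a prior on an $m$-dimensional affine subspace parallel to the coordinate axes. We allow arbitrary affine subspaces. Remark 4.8 shows that this freedom is needed.

## 3 Related Works

**Partial stochasticity.** Sharma et al. (2023) and Linhard and Filippone (2026) study expressiveness, and the latter also analyze training of the deterministic block. Daxberger et al. (2021) select a subnetwork from a Laplace approximation of a trained model. These works do not bound the distance to the full nonlinear posterior.

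**Dimension reduction.** Inference in a random subspace goes back to Izmailov et al. (2019), and linear hypermodels (Dwaracherla et al., 2020) have the same form. Our construction is theirs up to a normalization. For kernel methods, the number of random features needed is governed by the effective dimension (Bach, 2017). Zahm et al. (2022) certify nonlinear dimension reduction through the spectrum of a gradient matrix, while the remaining directions stay stochastic. Vaintrob and Hänni (2026) compress mean-field Bayesian networks of bounded entropy to polynomial width. Importance sampling needs about $e^D$ independent prior draws (Chatterjee and Diaconis, 2018). Our result says that the span of a linear number of draws can replace them.

**Intrinsic dimension.** Li et al. (2018) found that networks can be trained in small random subspaces. Larsen et al. (2022) explain this through Gordon's escape theorem. As they point out, the matching guarantee of a hit (Amelunxen et al., 2014) applies only to the convex hull of the target set.

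**Random sections.** The closest mathematical work is that of Klartag and Regev (2011), which strengthens a lemma of Raz (1999). They show that a random half-dimensional subspace preserves, within ten percent, the measure of any subset of $S^{n-1}$ of measure at least $Ce^{-cn^{1/3}}$. Grupel (2017) studies pairs of subspaces at measure $e^{-c\sqrt n}$, and Guruswami and Li (2026) study finite configurations in sets of constant measure. The method of Klartag and Regev is a natural route to statements like Corollary 4.4(b), and it suggests the order $D^2/m$. It removes one dimension at a time, with unspecified constants, and its failure probabilities add up to more than one when $m$ is a constant multiple of a large $D$.

Neeman (2014) proves that half-spaces are extremal for nonnegatively correlated Gaussian vectors. This applies here after restricting the mixing weights to an orthant. That gives a hit in linear dimension, but it keeps only a fraction $2^{-m}$ of the sphere.

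**Heat flow.** Interpolating along a semigroup with a varying exponent is classical (Gross, 1975; Borell, 1982). The new step in our proof is to choose the exponent at each point from the entropy of the current Gibbs measure.

## 4 Methods

Throughout, $m\ge 8$, and
$$q=\frac{m-3}{2},\qquad b=\frac12\log m .$$
The proofs are collected in Appendix A.

### 4.1 Choosing the split

**Parameterization.** Draw $A\in\mathbb R^{p\times m}$ with independent standard Gaussian entries and freeze it. The stochastic parameters are $\xi\sim\mathcal N(0,I_m)$, and the weights are
$$\theta=Az,\qquad z=\xi/|\xi|.$$
Each layer thus applies $m$ deterministic weight matrices and mixes the results with $m$ shared stochastic weights. We write $\nu_A$, $\pi_A$, $Z_A$ and $R_A$ for the resulting prior, posterior, evidence and regret. If $Z_A=0$ we set $\pi_A=\nu_A$.

For $x\ge0$ and $t>0$ define
$$\Phi_{m,t}(x)=-q\log\Big(1-\frac{x}{q-\sqrt{2qt}}\Big)-x$$
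if $x<q-\sqrt{2qt}$, and $\Phi_{m,t}(x)=\infty$ otherwise. This function is nondecreasing in $x$. The inequality $-\log(1-y)\le y+\frac34y^2$ for $0\le y\le\frac13$ gives
$$\Phi_{m,t}(x)\le\frac43\Big(\frac{x^2}{q}+x\sqrt{\frac{2t}{q}}\Big)\qquad\text{if } x\le \frac q4,\ t\le \frac q{32}. \tag{1}$$

**Theorem 4.1 (Random sections).** *Let $u:\mathbb R^p\to[0,1]$ satisfy $\int u\,d\gamma=e^{-D}$, and put*
$$K=-\log\int u(Az)\,d\sigma(z)\in[0,\infty],\qquad \Lambda=1-e^{-(K+b)/q}.$$
*Then for every $s>0$,*
$$\mathbb E\,(1+s\Lambda)^q\le e^{s(D+b)}. \tag{2}$$
*Consequently, for every $t>0$, with probability at least $1-e^{-t}$,*
$$K\le D+\Phi_{m,t}(D+b). \tag{3}$$

To leading order in the exponent, (3) says that a set of Gaussian measure $e^{-D}$ has a section of measure at least $(1-2D/m)^{m/2}$. This is the value for a half-space, whose section is a spherical cap of height about $\sqrt{2D/m}$.

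The proof grows $A$ as a Brownian motion and follows the evidence of the heat-smoothed function $u$. The log evidence drifts downward only to the extent that the Gibbs measure of $z$ aligns with some direction, and alignment costs entropy. Raising the integrand to a power above one creates an upward drift. We tune the power so that the second effect always covers the first.

**Theorem 4.2 (Two parameters per nat suffice).** *Let $L$ be any likelihood, let $t>0$, and let $B\ge0$ satisfy $\alpha:=\pi(\log h\le B)>0$. With probability at least $1-e^{-t}$,*
$$R_A\le\Phi_{m,t}\Big(B+\log\frac1\alpha+b\Big)+\log\frac1\alpha. \tag{4}$$
*In particular, if $\mathrm{KL}(\pi\|\gamma)\le D$ and $\bar D=D+2+\log(D+2)+b$, then with probability at least $1-e^{-t}$,*
$$R_A\le\Phi_{m,t}(\bar D)+\log(D+2). \tag{5}$$
*In the other direction, $\mathbb P(R_A<-t)\le e^{-t}$.*

The theorem holds for each fixed dataset and does not assume that the model is well specified. The full model pays $D$ nats for learning, since $-\log Z=\mathbb E_\pi[-\log L]+\mathrm{KL}(\pi\|\gamma)$. For large $D$ and small $\varepsilon$, about $D/\varepsilon$ stochastic parameters raise this cost by a factor of at most $1+\varepsilon$.

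The normalization of $\xi$ can be dropped at a logarithmic price.

**Proposition 4.3 (Plain Gaussian weights).** *For $\theta=A\xi/\sqrt m$, the bound (4) holds with $\alpha$ replaced by $c_0\alpha/\sqrt p$, where $c_0\in(0,1]$ is universal.*

### 4.2 Inference

Closeness of the evidence carries over to the posterior. We write $\pi(\phi)=\int\phi\,d\pi$ and $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

**Corollary 4.4 (Posterior guarantees).** *Let $t>0$.*

*(a) Concentration. For every set $S$, with probability at least $1-e^{-t}$, either $Z_A=0$ or*
$$\pi_A(S)\le e^{R_A+t}\,\pi(S).$$

*(b) Expectations. For every $\phi:\mathbb R^p\to[0,1]$ and $B\ge0$,*
$$\mathbb E\,|\pi_A(\phi)-\pi(\phi)|\le4\,\pi(\log h>B)+\frac{4(B+b+1)}{\sqrt q}.$$

*(c) Sequential predictions. Let $y_1,\dots,y_n$ follow the prior predictive law of the full model, independently of $A$. Let $p_i$ and $p_i^A$ be the predictive densities of $y_i$ given $y_1,\dots,y_{i-1}$ under $\gamma$ and $\nu_A$. With probability at least $1-e^{-t}$,*
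$$\sum_{i=1}^nH^2(p_i,p_i^A)\le R_A+2t .$$

Part (a) transfers posterior contraction. Suppose that $\pi(S)\le e^{-\beta D}$ for a fixed $\beta\in(0,1]$, where $D$ is a large bound on the information gain. Then $m=\lceil 8D/\beta\rceil$ gives $\pi_A(S)\le e^{-\beta D/2}$ with high probability.

Part (b) covers class probabilities and predictive distribution functions at any test input, including inputs far from the data. It needs $m\gg B^2$. Part (c) is informative much earlier: by (1) and (5), the average squared Hellinger error is of order $D^2/(mn)$, up to logarithmic terms.

### 4.3 Optimality of the split

One model defeats every choice of subspace. Fix $D\ge2$. For $p\ge3$, choose $\omega\in(0,1)$ such that the cap $\{y\in S^{p-1}:y_1>\omega\}$ has uniform measure $e^{-D}$. In the *cap model* we observe one unit vector $y$, uniform on the cap around $\theta/|\theta|$:
$$L_y(\theta)=e^D\,\mathbf 1\{\langle y,\theta\rangle>\omega|\theta|\}.$$
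Under the prior predictive law, $y$ is uniform on $S^{p-1}$. For every $y$ the evidence is $1$ and the information gain is exactly $D$. Define $\zeta$ by $\mathbb P(\mathcal N(0,1)>\zeta)=e^{-D}$. The standard Gaussian tail estimates give $\zeta>1$ and $\zeta^2=2D-O(\log D)$.

**Theorem 4.5 (Two parameters per nat are necessary).** *Fix $m$, $D$ and $t>0$, and put $m_t=m+1+2\sqrt{(m+1)t}+2t$. For all sufficiently large $p$ and every prior $\nu$ on an affine subspace of dimension $m$,*
$$R(\nu)\ge-\frac m2\log\Big(1-\frac{\zeta^2}{m_t}\Big)_+-D-t$$
*with probability at least $1-3e^{-t}$ over $y$. If $m_t\le\zeta^2$, the right side is $+\infty$.*

Here $\nu$ may be designed with full knowledge of the model. The bound therefore covers every mask and every choice of scales learned from the functional prior, as long as the deterministic block is then frozen.

An *$m$-dimensional scheme* specifies, for each $p$, a possibly random prior on an affine subspace of dimension at most $m$, drawn independently of the likelihood. Its risk is the supremum of its median regret over all $p$ and all likelihoods with information gain at most $D$. Let $R^\star(m,D)$ be the infimum of the risk over all schemes.

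**Corollary 4.6 (Minimax regret).** *Fix $\varepsilon>0$ and let $D\to\infty$.*

*(a) If $m\le(2-\varepsilon)D$, then $R^\star(m,D)=\infty$ for all large $D$.*

*(b) If $m\ge(2+\varepsilon)D$ and $m=o(D^2/\log D)$, then*
$$R^\star(m,D)=(1+o(1))\Big[-\frac m2\log\Big(1-\frac{2D}m\Big)-D\Big],$$
*and the split of Section 4.1 attains this value.*

Passing the stochastic parameters through deterministic nonlinear layers can save at most the logarithm of their Lipschitz constant.

**Proposition 4.7 (Nonlinear decoders).** *There is a universal $c_1>0$ with the following property. Suppose that, $\nu$-almost surely, $\theta/|\theta|$ lies in the image of a subset of the unit ball of $\mathbb R^m$ under a $J$-Lipschitz map into $S^{p-1}$. If $m\log(2+J)\le c_1D$ and $p$ is large enough in terms of $D$, then $Z_\nu=0$ in the cap model with probability at least $1-2e^{-c_1D}$.*

**Remark 4.8 (Why subspaces and not masks).** Masks of the original coordinates admit no guarantee in terms of the information gain alone. Let $f(\theta)=p^{-1/2}\sum_{i\le p}\tanh\theta_i$, and observe one value $y=f(\theta)+\mathcal N(0,1)$. Jensen's inequality gives $\log h\le(y^2+1)/2$ for all $p$. By the central limit theorem, the posterior of $f$ tends to a nondegenerate Gaussian as $p\to\infty$. With $m$ stochastic coordinates, $f$ is confined to an interval of length $2m/\sqrt p$, whatever the scales and however the other coordinates are trained. A mask thus needs $m$ of order at least $\sqrt p$, whereas Corollary 4.4(b) does not depend on $p$.

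## 5 Examples

### 5.1 Classification

For discrete targets $L\le1$, so Theorem 4.1 applies directly with $u=L$. Then $D$ is the total sequential log loss of the fully stochastic classifier, and $R_A=K-D$. Table 1 evaluates the guarantee, which holds for a network of any size.

*Table 1: Regret in nats for $D=10^4$. The guarantee is (3) with $t=\log100$, rounded up.*

| $m$ | Guarantee with probability 0.99 | Limit curve of Corollary 4.6 |
|---|---|---|
| $2.5\cdot10^4$ | 11,630 | 10,118 |
| $10^5$ | 1,332 | 1,157 |
| $10^6$ | 146 | 101 |
| $10^7$ | 24 | 10 |

### 5.2 Functional priors

Let $\theta$ be the whitened values of a Gaussian process at the training and test inputs. The columns of $A$ are then $m$ frozen sample paths, and the stochastic parameters form a last layer on top of them. With more inputs than paths, this prior is singular with respect to a nondegenerate process. Theorem 4.2 and Corollary 4.4 nevertheless hold for every likelihood. Infinite divergence between the priors is thus no obstacle to matching their inferences.

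### 5.3 Intrinsic dimension

Let $S$ be a sublevel set of any training loss, and suppose that a Gaussian perturbation of the initial weights lands in $S$ with probability $e^{-D}$. By Theorem 4.1, the subspace through the initial weights spanned by $m$ such perturbations meets $S$ with probability at least $1-e^{-t}$, as soon as $q-\sqrt{2qt}>D+b$. Hence a random subspace of dimension $(2+o(1))D$ contains a solution, with no convexity assumption. By Theorem 4.5, the constant 2 cannot be lowered.

## 6 Conclusion

The number of stochastic parameters that Bayesian inference needs is set by the information gain. Two per nat are necessary in the worst case, and anything more than two suffices for every model. Above this threshold the regret follows an explicit curve, and frozen draws from the prior attain it.

### 6.1 Limitations and Future Work

**Computation.** The results count stochastic parameters. The matrix $A$ has $pm$ entries, which must be stored or regenerated, and we prove nothing about the mixing of a sampler for $\xi$. A structured matrix with the same guarantee would be valuable.

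**Trained deterministic parameters.** Our deterministic block is frozen. Type-II training, as in Linhard and Filippone (2026), lets the prior depend on the targets, so the evidence is no longer a predictive score. Neither Corollary 4.4 nor Theorem 4.5 covers that case.

**Worst-case optimality.** Particular models may need fewer than two parameters per nat.

### 6.2 AI Use Statement

This paper was written by an AI system. It reports no experiments, and Table 1 evaluates closed-form expressions.

## A Theoretical Results and Proofs

### A.1 Choosing the split

For $k\ge0$ put $\lambda(k)=1-e^{-(k+b)/q}\in(0,1)$, so that $\Lambda=\lambda(K)$ when $K$ is finite.

**Lemma A.1 (Alignment costs entropy).** *Let $\mu$ be a probability measure on $S^{m-1}$ with $\mathrm{KL}(\mu\|\sigma)\le k$, and let $v:S^{m-1}\to\mathbb R^p$ be bounded. Then*
$$\Big\|\int v(z)z^\top d\mu\Big\|_F^2\le\lambda(k)\int|v|^2d\mu .$$

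*Proof.* Fix a unit vector $e$. Under $\sigma$, the variable $\langle z,e\rangle$ has density $C_m(1-x^2)^q$ on $(-1,1)$, where
$$C_m=\frac{\Gamma(m/2)}{\sqrt\pi\,\Gamma((m-1)/2)}\le\frac{\sqrt m}{2},$$
by $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$. Hence $\int(1-\langle z,e\rangle^2)^{-q}d\sigma=2C_m\le e^b$. Jensen's inequality and the entropy inequality $\int\phi\,d\mu\le\mathrm{KL}(\mu\|\sigma)+\log\int e^\phi d\sigma$ give
$$-q\log\Big(1-\int\langle z,e\rangle^2d\mu\Big)\le\int-q\log(1-\langle z,e\rangle^2)\,d\mu\le k+b .$$
So $\int\langle z,e\rangle^2d\mu\le\lambda(k)$. By Cauchy–Schwarz, each coordinate $v_i$ satisfies
$$\Big|\int v_iz\,d\mu\Big|^2=\sup_{|e|=1}\Big(\int v_i\langle z,e\rangle\,d\mu\Big)^2\le\lambda(k)\int v_i^2\,d\mu .$$
Sum over $i$. ∎

**Proof of Theorem 4.1.** Fix $s>0$.

*Step 1: smoothing.* For each unit vector $z$, the vector $Az$ has law $\gamma$. Hence
$$\mathbb E\Big|\int(u-u')(Az)\,d\sigma\Big|\le\|u-u'\|_{L^1(\gamma)}.$$
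The quantity $(1+s\Lambda)^q$ is a bounded continuous function of $\int u(Az)\,d\sigma\in[0,1]$. Both sides of (2) are therefore continuous in $u\in L^1(\gamma)$. We may thus assume that $u=\varepsilon+(1-\varepsilon)u'$, where $0<\varepsilon<1$ and $u'$ is smooth, compactly supported and $[0,1]$-valued. Put $T=\log(1/\varepsilon)$, so that $0\le K\le T$.

*Step 2: heat flow.* For $\tau\in[0,1]$ let $u_\tau(\theta)=\int u(\theta+\sqrt{1-\tau}\,g)\,d\gamma(g)$ and $w_\tau=\log u_\tau$. These functions are smooth, $\varepsilon\le u_\tau\le1$, and
$$\partial_\tau w_\tau+\tfrac12\Delta w_\tau=-\tfrac12|\nabla w_\tau|^2. \tag{6}$$
For $a\in(0,1)$ and $X\in\mathbb R^{p\times m}$ define
$$G_a(\tau,X)=a\log\int u_\tau(Xz)^{1/a}\,d\sigma(z).$$
Let $\mu_a$ be the probability measure with density proportional to $u_\tau(Xz)^{1/a}$ with respect to $\sigma$. Write $\langle\cdot\rangle$ for its average and $k_a=\mathrm{KL}(\mu_a\|\sigma)$. Both depend on $(\tau,X)$. From the definitions and $w_\tau\le0$,
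$$G_a=\langle w_\tau(Xz)\rangle-ak_a\le-ak_a,\qquad\partial_aG_a=-k_a. \tag{7}$$

Put $v(z)=\nabla w_\tau(Xz)$ and $M=\langle vz^\top\rangle$. Since $|z|=1$, the function $X\mapsto w_\tau(Xz)$ has gradient $vz^\top$, of norm $|v|$, and Laplacian $(\Delta w_\tau)(Xz)$. Therefore
$$\partial_\tau G_a=\langle\partial_\tau w_\tau\rangle,\qquad\nabla_XG_a=M,\qquad\Delta_XG_a=\langle\Delta w_\tau\rangle+\frac1a\big(\langle|v|^2\rangle-\|M\|_F^2\big).$$
Let $\mathcal H=\partial_\tau+\frac12\Delta_X$. Using (6) and $\mathcal He^{-sG}=-se^{-sG}(\mathcal HG-\frac s2\|\nabla_X G\|_F^2)$, we obtain
$$\mathcal He^{-sG_a}=-\frac{s}{2a}\,e^{-sG_a}\Big[(1-a)\langle|v|^2\rangle-(1+sa)\|M\|_F^2\Big]. \tag{8}$$

*Step 3: choice of the exponent.* For $\kappa\ge0$ let
$$c(\kappa)=\frac qs\log\big(1+s\lambda(\kappa)\big),\qquad a(\kappa)=c'(\kappa)=\frac{1-\lambda(\kappa)}{1+s\lambda(\kappa)},$$
where we used $\lambda'=(1-\lambda)/q$. Then $a(\kappa)\in(0,1)$ and $a'(\kappa)<0$, so $c$ is increasing and concave. Moreover,
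$$(1+sa(\kappa))\,\lambda(\kappa)=1-a(\kappa),\qquad c(0)\le q\lambda(0)\le b. \tag{9}$$
Define
$$Q_\kappa=G_{a(\kappa)}+\kappa a(\kappa)-c(\kappa).$$
By (8), (9) and Lemma A.1,
$$\mathcal He^{-sQ_\kappa}\le0\quad\text{at every point }(\tau,X)\text{ where }k_{a(\kappa)}\le\kappa. \tag{10}$$
By (7),
$$\partial_\kappa Q_\kappa=a'(\kappa)\,\big(\kappa-k_{a(\kappa)}\big). \tag{11}$$

*Step 4: a supersolution.* The function
$$F(\tau,X)=\min\Big\{e^{sc(T)},\ \min_{0\le\kappa\le T}e^{-sQ_\kappa(\tau,X)}\Big\}$$
is bounded and continuous. We claim that for every point $(\tau_0,X_0)$ there is a smooth $\tilde F\ge F$ such that $\tilde F=F$ and $\mathcal H\tilde F\le0$ at that point.

If $F(\tau_0,X_0)=e^{sc(T)}$, take this constant. Otherwise let $\kappa$ maximize $Q_\kappa(\tau_0,X_0)$ over $[0,T]$, so that $Q_\kappa(\tau_0,X_0)>-c(T)$. Suppose that $k_{a(\kappa)}>\kappa$ at this point. Then the derivative (11) is positive, which forces $\kappa=T$. But then (7) gives
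$$Q_T\le-a(T)\big(k_{a(T)}-T\big)-c(T)<-c(T),$$
a contradiction. Hence $k_{a(\kappa)}\le\kappa$, and $\tilde F=e^{-sQ_\kappa}$ has the required properties by (10).

*Step 5: comparison.* Let $W(\tau,X)=\mathbb E\,F(1,X+\sqrt{1-\tau}\,A)$. This function is bounded and continuous, and it equals $F$ at $\tau=1$. For $\tau<1$ it is smooth with $\mathcal HW=0$. Let
$$P(\tau,X)=\|X\|_F^2+(pm+1)(1-\tau),$$
so that $P\ge0$ and $\mathcal HP=-1$.

For $\delta>0$, the function $F-W+\delta P$ attains its minimum over $[0,1]\times\mathbb R^{p\times m}$ at some point $(\tau_0,X_0)$. Suppose that $\tau_0<1$, and take $\tilde F$ from Step 4. Then $\tilde F-W+\delta P$ is also minimal at this point. Its right derivative in $\tau$ and its Laplacian in $X$ are thus nonnegative there. This contradicts $\mathcal H(\tilde F-W+\delta P)\le-\delta$.

So $\tau_0=1$, and the minimum is nonnegative. Evaluating at $(0,0)$ and letting $\delta\downarrow0$ gives
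$$\mathbb E\,F(1,A)=W(0,0)\le F(0,0). \tag{12}$$

*Step 6: endpoints.* Since $u_0(0)=e^{-D}$, we have $G_a(0,0)=-D$. Taking $\kappa=0$ and using (9),
$$F(0,0)\le e^{s(D+c(0))}\le e^{s(D+b)}.$$
Since $u^{1/a}\le u$, we have $G_a(1,A)\le-aK$. By concavity of $c$, for every $\kappa$,
$$Q_\kappa(1,A)\le-\big[c(\kappa)+c'(\kappa)(K-\kappa)\big]\le-c(K).$$
As $K\le T$, it follows that $F(1,A)\ge e^{sc(K)}=(1+s\Lambda)^q$. Together with (12), this proves (2).

*Step 7: tail bound.* Return to a general $u$. We may assume $D+b<q-\sqrt{2qt}$, since (3) is otherwise trivial. Put $x=1-\sqrt{2t/q}\in(0,1)$ and $\lambda_0=(D+b)/(qx)<1$, and choose $s$ with $1+s\lambda_0=1/x$. By Markov's inequality and (2),
$$\mathbb P(\Lambda>\lambda_0)\le x^qe^{s(D+b)}=e^{q(\log x+1-x)}\le e^{-q(1-x)^2/2}=e^{-t}.$$
The event $\Lambda\le\lambda_0$ reads $K+b\le-q\log(1-\lambda_0)$, which is (3). ∎

**Proof of Theorem 4.2.** Apply Theorem 4.1 to $u=e^{-B}h\,\mathbf 1\{\log h\le B\}$, whose integral is $\alpha e^{-B}$. Since $h\ge e^Bu$, we have $R_A\le K-B$, and (3) gives (4).

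For (5), the inequality $h\log(1/h)\le1$ implies $\mathbb E_\pi(\log h)_+\le D+1$. With $B=D+2$, Markov's inequality gives $\alpha\ge1/(D+2)$. Now use (4) and the monotonicity of $\Phi_{m,t}$.

The last claim follows from $\mathbb E Z_A=Z$ and Markov's inequality. ∎

**Proof of Proposition 4.3.** Take $u$ as in the previous proof. Let $r=|\xi|/\sqrt m$ and $\tilde u(\theta)=\mathbb E\,u(r\theta)\in[0,1]$. The norm and direction of $\xi$ are independent, so
$$\int\tilde u(Az)\,d\sigma=\mathbb E_\xi\,u(A\xi/\sqrt m).$$
It therefore suffices to show that $\int\tilde u\,d\gamma\ge c_0p^{-1/2}\int u\,d\gamma$ and to apply Theorem 4.1 to $\tilde u$.

With $\rho=r^{-2}$, a change of variables gives
$$\int\tilde u\,d\gamma=\int u(\theta)\,\mathbb E\big[\rho^{p/2}e^{-(\rho-1)|\theta|^2/2}\big]\,d\gamma(\theta).$$
Let $\delta=1/(2\sqrt p)$. Restrict $\rho$ to $[1-\delta,1]$ if $|\theta|^2\ge p$, and to $[1,1+\delta]$ otherwise. In both cases the expression in brackets is at least
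$$e^{p(\log\rho-\rho+1)/2}\ge e^{-p\delta^2/2}=e^{-1/8}.$$
By Stirling's formula, the density of $r^2$ on $[1-m^{-1/2},1+m^{-1/2}]$ is at least a universal constant times $\sqrt m$. Each of the two intervals for $\rho$ thus has probability at least a universal constant times $\delta$. ∎

### A.2 Inference

**Lemma A.2 (Mean absolute error).** *In the setting of Theorem 4.1, the ratio $Y=e^{D-K}$ satisfies $\mathbb E|Y-1|\le2(D+b)/\sqrt q$.*

*Proof.* Put $x=(D+b)/q$. Inserting $(1+s\Lambda)^q\ge1+sq\Lambda$ into (2) and letting $s\downarrow0$ gives $\mathbb E\Lambda\le x$. Since $\Lambda=1-e^{-x}Y^{1/q}$, for $x\le1$ we get
$$\mathbb E Y^{1/q}\ge e^x(1-x)\ge1-x^2.$$
The bound $\mathbb EY^{1/q}\ge1-x^2$ is trivial for $x>1$.

Because $q\ge2$, we have $2(1-\sqrt Y)\le q(1-Y^{1/q})$. With $\mathbb EY=1$, this yields
$$\mathbb E(1-\sqrt Y)^2=2\,\mathbb E(1-\sqrt Y)\le qx^2 .$$
Finally $\mathbb E(1+\sqrt Y)^2\le4$, and Cauchy–Schwarz gives $\mathbb E|1-Y|\le2\sqrt q\,x$. ∎

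**Proof of Corollary 4.4.** Let $N(\phi)=\int(\phi h)(Az)\,d\sigma$. Then $\mathbb EN(\phi)=\pi(\phi)$ and $N(1)=e^{-R_A}$. When $Z_A>0$ we also have $\pi_A(\phi)=N(\phi)/N(1)$.

(a) Apply Markov's inequality to $N(\mathbf 1_S)$.

(b) Since $N(\phi)=\pi_A(\phi)N(1)$ and $0\le\pi_A(\phi)\le1$,
$$|\pi_A(\phi)-\pi(\phi)|\le|N(\phi)-\pi(\phi)|+|N(1)-1|. \tag{13}$$
Let $\phi'=\phi\,\mathbf 1\{\log h\le B\}$ and $\beta=\pi(\phi')\le1$. If $\beta>0$, Lemma A.2 applied to $u=e^{-B}\phi'h$ gives
$$\mathbb E|N(\phi')-\beta|\le\frac{2\beta\,(B+\log(1/\beta)+b)}{\sqrt q}\le\frac{2(B+b+1)}{\sqrt q}.$$
If $\beta=0$, the left side vanishes. The remainder $\phi-\phi'$ adds at most $2\pi(\log h>B)$ to $\mathbb E|N(\phi)-\pi(\phi)|$. The same bounds hold for the constant function $1$, and (13) gives the claim.

(c) Condition on $A$ and write $H_i^2=H^2(p_i,p_i^A)$. Given $y_1,\dots,y_{i-1}$, the variable $\big(p_i^A(y_i)/p_i(y_i)\big)^{1/2}e^{H_i^2/2}$ has mean $(1-H_i^2/2)\,e^{H_i^2/2}\le1$. The product of these variables is $\exp\big(\frac12\sum_iH_i^2-\frac12R_A\big)$, so this quantity has mean at most one. Markov's inequality finishes the proof. ∎

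### A.3 Optimality of the split

**Proof of Theorem 4.5.** Let $V$ be a linear subspace of dimension $m+1$ that contains the support of $\nu$. Let $\ell$ be the length of the projection of $y$ onto $V$. Its law does not depend on $V$. As $p\to\infty$, we have $p\omega^2\to\zeta^2$, and $p\ell^2$ converges in distribution to $\chi^2_{m+1}$. Laurent and Massart (2000, Lemma 1) show that $\mathbb P(\chi^2_k\ge k+2\sqrt{kt}+2t)\le e^{-t}$. Hence, for large $p$,
$$\mathbb P\big(\omega^2/\ell^2<\zeta^2/m_t\big)\le2e^{-t}. \tag{14}$$

Given $\ell$, the projection of $y$ equals $\ell e$ with $e$ uniform on the unit sphere of $V$. For a unit vector $\theta\in V$, the variable $1-\langle e,\theta\rangle^2$ has a Beta density $Cx^{m/2-1}(1-x)^{-1/2}$. So for $0\le\eta\le1$,
$$\mathbb P\big(1-\langle e,\theta\rangle^2\le\eta\big)=\eta^{m/2}\int_0^1Cx^{m/2-1}(1-\eta x)^{-1/2}dx\le\eta^{m/2}.$$
The likelihood is invariant under positive scaling of $\theta$ and vanishes at $\theta=0$. Integrating over $\nu$ therefore gives
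$$\mathbb E[Z_\nu\mid\ell]\le e^D\,(1-\omega^2/\ell^2)_+^{m/2}.$$
By Markov's inequality, $Z_\nu$ exceeds $e^t$ times this bound with probability at most $e^{-t}$. Combine this with (14) and $Z=1$. ∎

**Proof of Corollary 4.6.** Take $t=\log D$. Given a scheme, Theorem 4.5 and Fubini's theorem provide $p$ and $y$ for which the lower bound holds with probability at least $1-3/D$ over the scheme. For large $D$ it therefore bounds the median.

(a) Here $m_t\le(2-\varepsilon)D+O(\sqrt{D\log D})$, which is less than $\zeta^2$ for large $D$.

(b) Let $\psi(x)=-\log(1-x)-x$. The claimed value is $\frac m2\psi(2D/m)$, which is at least $D^2/m$. Put
$$E=\log D+D\sqrt{t/m}.$$
The assumption $m\log D=o(D^2)$ gives $E=o(D^2/m)$, and in particular $E=o(D)$. The numbers
$$\bar D,\qquad D_+=\frac{\bar D}{1-\sqrt{2t/q}},\qquad D_-=\frac{m\zeta^2}{2m_t}$$
all equal $D+O(E)$. The upper bound (5) is thus $q\,\psi(D_+/q)+O(E)$, and the lower bound of Theorem 4.5 is $\frac m2\psi(2D_-/m)+O(E)$.

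The ratio $x\psi'(x)/\psi(x)$ is bounded on every interval $(0,x_0]$ with $x_0<1$, and $2D/m\le2/(2+\varepsilon)$. Changing the argument of $\psi$ by a factor $1+o(1)$ therefore changes its value by a factor $1+o(1)$. Since $2q/m\to1$, both bounds equal $(1+o(1))\frac m2\psi(2D/m)$. ∎

**Proof of Proposition 4.7.** Let $U\subset S^{p-1}$ be the image, and write $y=g/|g|$ with $g\sim\gamma$. The set $U$ has diameter at most 2 and can be covered by $(1+2J/\eta)^m$ balls of radius $\eta$. Dudley's entropy bound (see Boucheron et al., 2013) gives, with universal constants,
$$\mathbb E\sup_{\theta\in U}\langle g,\theta\rangle\le C\int_0^2\sqrt{m\log(1+2J/\eta)}\,d\eta\le C'\sqrt{m\log(2+J)} .$$
The ratio $\zeta^2/D$ is bounded below for $D\ge2$, so the right side is at most $\zeta/4$ if $c_1$ is small.

The supremum is a 1-Lipschitz function of $g$. By Gaussian concentration, it exceeds $\zeta/2$ with probability at most $e^{-\zeta^2/32}$, which is at most $e^{-c_1D}$ if $c_1$ is small. Also $\omega|g|\to\zeta$ in probability, so $\mathbb P(\omega|g|<\zeta/2)\le e^{-c_1D}$ for large $p$. Outside these two events, $\langle y,\theta\rangle\le\omega$ for all $\theta\in U$, and hence $Z_\nu=0$. ∎
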